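# A short proof of the characterization of bivariate multi-unit assignment valuations

Claude

*Autonomous unpublished manuscript*

**Abstract** Otsuka and Shioura characterized the multi-unit assignment valuations on two goods by the shapes of their maximizer sets. We give a short, elementary proof of their theorem. It rests on an identity that writes the indirect utility of a bivariate M♮-concave function on a lattice triangle as a signed sum over unit triangles. The identity follows by cancelling neighboring terms. The proof also recovers the representing bipartite graph and the quadratic-time recognition algorithm.

**Keywords** Assignment valuation · Discrete concave function · Indirect utility · Product-mix auction

**Mathematics Subject Classification** Primary 90C27 · Secondary 91B26

## 1 Introduction

An assignment valuation prices a multiset of goods by the best way of distributing it among agents with limited capacities. We consider two kinds of goods. Fix a positive integer $\Phi$, and for an integer $k$ write
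$$T_k=\{x\in\mathbb Z_+^2\mid x(1)+x(2)\le k\}.$$
Let $V$ be a finite set. Give each $i\in V$ a weight vector $w_i\in\mathbb R^2$ and a positive integer supply $\varphi(i)$, with $\sum_{i\in V}\varphi(i)=\Phi$. These data describe a weighted complete bipartite graph on $V\cup\{1,2\}$. Its *(multi-unit) assignment valuation* is
$$f(x)=\max\Big\{\sum_{i\in V}w_i^\top y_i\ \Big|\ \sum_{i\in V}y_i=x,\ \ y_i\in T_{\varphi(i)}\ (i\in V)\Big\}\qquad(x\in T_\Phi).\tag{1.1}$$
In the product-mix auction [7], the pairs $(w_i,\varphi(i))$ are bids with positive weights.

For any $f:T_\Phi\to\mathbb R$ and $p\in\mathbb R^2$, the *indirect utility* and the *maximizer set* are
$$U_f(p)=\max_{x\in T_\Phi}\big(f(x)-p^\top x\big),\qquad D_f(p)=\{x\in T_\Phi\mid f(x)-p^\top x=U_f(p)\}.$$
A bounded M♮-convex set in $\mathbb Z^2$ is a possibly degenerate hexagon. Its type is the sign of the length of its bottom side minus the length of its top side (see Sect. 2.1). Our aim is a simple proof of the following result.

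**Theorem 1.1** (Otsuka and Shioura [11]) *Let $f:T_\Phi\to\mathbb R$ satisfy $f(0,0)=0$. Then $f$ is an assignment valuation exactly when all the sets $D_f(p)$, $p\in\mathbb R^2$, are M♮-convex and of positive-type or zero-type.*

The difficult direction is sufficiency. In [11], it is proved by showing that the positive-type maximizer sets determine the whole subdivision of $T_\Phi$. This involves following chains of hexagons in three directions, showing that certain chains cross, and recovering all slopes, side lengths and adjacencies.

We replace this reconstruction with one formula. Cut $T_\Phi$ into unit triangles, and regard the slope of $f$ on each of them as a bid. The bid has weight $+1$ for a lower-left triangle and $-1$ for an upper-right triangle. These signed bids have indirect utility $U_f$ (Lemma 3.4). The total weight at a point $p$ is the difference of side lengths that defines the type of $D_f(p)$. So the hypothesis of Theorem 1.1 says that all negative bids cancel.

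Apart from the textbook inequality description of M♮-convex sets, on which the definition of type rests, the proof needs only Hall's marriage theorem and a supporting plane of a polytope.

We close with the relation to earlier work. That strong-substitutes valuations can be represented by positive and negative bids was noted for two goods by Klemperer [7] and proved in general by Baldwin and Klemperer [2]; see also [1, 3]. Lemma 3.4 is an explicit two-good form of their theorem. Lin and Tran [9, Theorem 1 and Proposition 4] show that a tropical polynomial factors into linear ones if every cell of its subdivision is a Minkowski sum of faces of the standard simplex. This offers another route to sufficiency, through their theory of positive bases. Those results hold in every dimension, while our argument is planar, and we use none of them. The inequalities (2.2) below are the rhombus inequalities for hives [8], and our quantity $\delta$ corresponds to the divergency of a honeycomb vertex [6]. From [11] we take the Minkowski-sum approach to necessity and the idea of grouping unit triangles by slope in the algorithm. What we add is the formula of Lemma 3.4, its proof by cancellation, and the resulting proof of sufficiency.

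## 2 Preliminaries

Put $\chi_0=(0,0)$, $\chi_1=(1,0)$ and $\chi_2=(0,1)$. For $q\in\mathbb R^2$, let
$$m(q)=\max\{0,q(1),q(2)\}.$$

### 2.1 M♮-convex sets and unit triangles

The bounded M♮-convex subsets of $\mathbb Z^2$ are the nonempty sets of the form
$$D=\{x\in\mathbb Z^2\mid \lambda_1\le x(1)\le\mu_1,\ \ \lambda_2\le x(2)\le\mu_2,\ \ \lambda_0\le x(1)+x(2)\le\mu_0\}\tag{2.1}$$
with integer bounds (see [10, Sect. 4.7]). We work only with this description, and call such sets *hexagons*.

A *row* of a nonempty finite set $D\subseteq\mathbb Z^2$ is a nonempty intersection of $D$ with a horizontal line. Its *length* is the distance between its two ends. Define
$$\delta(D)=(\text{length of the lowest row of }D)-(\text{length of the highest row of }D).$$
A hexagon is of *positive-type*, *zero-type* or *negative-type* according to the sign of $\delta(D)$. Points and segments have $\delta=0$, so this agrees with the classification in [11].

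The *unit triangles* are the lower-left and upper-right triangles
$$T_{\rm ll}(x)=\{x,\ x+\chi_1,\ x+\chi_2\},\qquad T_{\rm ur}(x)=\{x+\chi_1,\ x+\chi_2,\ x+\chi_1+\chi_2\}\qquad(x\in\mathbb Z^2).$$
The *sign* $\sigma(t)$ of a unit triangle $t$ is $+1$ if it is lower-left and $-1$ if it is upper-right. The letter $t$ always denotes a unit triangle.

**Proposition 2.1** *Every hexagon $D$ satisfies $\delta(D)=\sum_{t\subseteq D}\sigma(t)$.*

*Proof* Each unit triangle has exactly one horizontal side. A pair $\{x,x+\chi_1\}\subseteq D$ is completed to a lower-left triangle by $x+\chi_2$, and to an upper-right triangle by $x+\chi_1-\chi_2$. By (2.1), the first point lies in $D$ exactly when the pair is not in the highest row. The second lies in $D$ exactly when the pair is not in the lowest row. Subtracting the two counts gives $\delta(D)$. □

### 2.2 Functions whose maximizer sets are hexagons

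Let $f:T_\Phi\to\mathbb R$, and write $\partial_jf(x)=f(x+\chi_j)-f(x)$. The *slope* $p_t$ of a unit triangle $t\subseteq T_\Phi$ is the gradient of the affine function that agrees with $f$ on $t$. Thus
$$p_t=\begin{cases}(\partial_1f(x),\ \partial_2f(x))&\text{if }t=T_{\rm ll}(x),\\ (\partial_1f(x+\chi_2),\ \partial_2f(x+\chi_1))&\text{if }t=T_{\rm ur}(x).\end{cases}$$

**Proposition 2.2** *Suppose that every maximizer set of $f$ is a hexagon. Then:*

(a) *A unit triangle $t\subseteq T_\Phi$ lies in $D_f(p)$ if and only if $p=p_t$.*

(b) *$f(x)=\min_{p\in\mathbb R^2}\big(U_f(p)+p^\top x\big)$ for all $x\in T_\Phi$.*

(c) *For $x\in T_{\Phi-2}$ and $\{j,j'\}=\{1,2\}$,*
$$\partial_jf(x)\ \ge\ \partial_jf(x+\chi_{j'})\ \ge\ \partial_jf(x+\chi_j).\tag{2.2}$$

*Proof* (a) The inclusion $t\subseteq D_f(p)$ forces $p=p_t$, so it is enough to find one maximizer set containing $t$. Let $c$ be the centroid of $t$. Take a nonvertical plane supporting the polytope $\operatorname{conv}\{(x,f(x))\mid x\in T_\Phi\}$ from above at its highest point over $c$. The gradient $p$ of this plane satisfies $c\in\operatorname{conv}D_f(p)$, so $c$ obeys the inequalities (2.1) defining $D_f(p)$.

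Each of $x(1)$, $x(2)$ and $x(1)+x(2)$ takes two consecutive integer values on $t$, and its value at $c$ is strictly between them. Since the bounds in (2.1) are integers, they hold on all of $t$.

(b) We have $f(x)\le U_f(p)+p^\top x$ for every $p$. By (a), equality holds when $p$ is the slope of a unit triangle containing $x$.

(c) Let $q$ be the slope of $T_{\rm ur}(x)$, so that $q(j)=\partial_jf(x+\chi_{j'})$. By (a), the point $x+\chi_j$ lies in $D_f(q)$. Comparing it with $x$ and with $x+2\chi_j$ gives $\partial_jf(x)\ge q(j)\ge\partial_jf(x+\chi_j)$. □

## 3 Characterization and algorithm

We prove the two directions of Theorem 1.1 separately.

**Theorem 3.1** (necessary condition) *Every maximizer set $D$ of a bivariate assignment valuation is a hexagon with $\delta(D)\ge0$.*

This is contained in the next lemma, which is proved in Sect. 4.

**Lemma 3.2** *Let $f$ be given by (1.1), and let $p\in\mathbb R^2$. Then:*

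(i) *$U_f(p)=\sum_{i\in V}\varphi(i)\,m(w_i-p)$.*

(ii) *$D_f(p)$ is a hexagon, and $\delta(D_f(p))=\sum_{i:\,w_i=p}\varphi(i)$.*

The converse comes with a description of the graph.

**Theorem 3.3** (sufficient condition) *Let $f:T_\Phi\to\mathbb R$ satisfy $f(0,0)=0$, and suppose that every maximizer set $D$ of $f$ is a hexagon with $\delta(D)\ge0$. Then $f$ is the assignment valuation given by*
$$V=\{q\in\mathbb R^2\mid\delta(D_f(q))>0\},\qquad w_q=q,\qquad\varphi(q)=\delta(D_f(q))\quad(q\in V).$$

By Lemma 3.2(ii), this is the only representation of $f$ with distinct weight vectors. Theorem 3.3 follows from the identity below, which is proved in Sect. 5.

**Lemma 3.4** *If $f:T_\Phi\to\mathbb R$ satisfies $f(0,0)=0$ and (2.2), then*
$$U_f(p)=\sum_{t\subseteq T_\Phi}\sigma(t)\,m(p_t-p)\qquad(p\in\mathbb R^2).\tag{3.1}$$

*Proof of Theorem 3.3* For $q\in\mathbb R^2$, put
$$\nu(q)=\sum_{t\subseteq T_\Phi:\ p_t=q}\sigma(t).\tag{3.2}$$
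Propositions 2.1 and 2.2(a) give $\nu(q)=\delta(D_f(q))\ge0$. The function $\nu$ has finite support, and $\sum_q\nu(q)=\delta(T_\Phi)=\Phi$ by Proposition 2.1. Hence the data in the theorem define an assignment valuation $g$ on $T_\Phi$.

By Proposition 2.2(c), Lemma 3.4 applies to $f$. Together with Lemma 3.2(i), it gives
$$U_f(p)=\sum_{q\in V}\nu(q)\,m(q-p)=U_g(p)\qquad(p\in\mathbb R^2).$$
The maximizer sets of both $f$ and $g$ are hexagons, so $f=g$ by Proposition 2.2(b). □

Theorems 3.1 and 3.3 together are Theorem 1.1. The same argument justifies the following form of the algorithm in [11].

**Algorithm for Recognizing an Assignment Valuation**

**Step 1:** Reject $f$ unless $f(0,0)=0$ and (2.2) holds.

**Step 2:** Group the unit triangles of $T_\Phi$ by slope and compute $\nu$ from (3.2). Reject $f$ if $\nu$ takes a negative value.

**Step 3:** Output $V=\{q\mid\nu(q)>0\}$, with $w_q=q$ and $\varphi(q)=\nu(q)$.

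**Theorem 3.5** (cf. [11]) *Given a value oracle for $f:T_\Phi\to\mathbb R$, the algorithm decides whether $f$ is an assignment valuation, and represents it if it is. It uses $O(\Phi^2)$ oracle calls, arithmetic operations and comparisons.*

*Proof* An assignment valuation passes both tests, by Theorem 3.1 and Propositions 2.1 and 2.2.

Suppose now that $f$ passes Step 1. Let $\bar f$ be its extension that is affine on the convex hull of each unit triangle. The inequalities (2.2) say that $\bar f$ is concave across each of the three sides of every $T_{\rm ur}(x)\subseteq T_\Phi$, that is, across every interior side. So $\bar f$ is concave on every segment avoiding $\mathbb Z^2$, and hence concave by continuity. It follows that $t\subseteq D_f(p_t)$ for every $t\subseteq T_\Phi$, which gives the formula in Proposition 2.2(b) for $f$. If $f$ also passes Step 2, the output defines an assignment valuation $g$ on $T_\Phi$. As above, $U_f=U_g$ and therefore $f=g$.

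It remains to group the $\Phi^2$ triangles without sorting. Join interior points of two triangles of slope $q$ by a segment avoiding $\mathbb Z^2$. The concave function $\bar f(y)-q^\top y$ is maximal at both ends, and so along the whole segment. Thus every triangle the segment crosses has slope $q$. The groups are therefore the components of the graph that joins two triangles when they have a common side and equal slopes. A graph search finds them in $O(\Phi^2)$ time. □

## 4 Proof of Lemma 3.2

Replacing each $i\in V$ by $\varphi(i)$ copies of supply one does not change $f$. So assume that $\varphi\equiv1$ and $|V|=\Phi$.

By (1.1), maximizing $f(x)-p^\top x$ amounts to choosing each $y_i\in T_1=\{\chi_0,\chi_1,\chi_2\}$ independently, so as to maximize $(w_i-p)^\top y_i$. This proves (i). It also shows that $D_f(p)$ is the Minkowski sum
$$D_f(p)=\sum_{i\in V}A_i,$$
where $A_i\subseteq T_1$ is the set of optimal choices of $y_i$.

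For $x\in T_\Phi$, put $x(0)=\Phi-x(1)-x(2)$, and take $x(j)$ copies of $\chi_j$ for $j=0,1,2$. Then $x\in D_f(p)$ if and only if these copies can be perfectly matched with $V$ so that each $i$ receives a member of $A_i$. By Hall's theorem [5], this holds if and only if
$$\sum_{j\in S}x(j)\le\big|\{i\in V\mid\chi_j\in A_i\text{ for some }j\in S\}\big|\qquad(S\subseteq\{0,1,2\}).$$
For $|S|=1$ this is an integer upper bound on one $x(j)$. For $|S|=2$ it is an integer lower bound on the remaining one. The other cases hold automatically. Hence $D_f(p)$ has the form (2.1).

The lowest row of a Minkowski sum is the sum of the lowest rows, and the same is true of the highest row. So $\delta(D_f(p))=\sum_i\delta(A_i)$. We have $\delta(T_1)=1$, while $\delta(A)=0$ for every nonempty proper subset $A$ of $T_1$. Since $A_i=T_1$ exactly when $w_i=p$, statement (ii) follows. □

## 5 Proof of Lemma 3.4

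Subtracting $p^\top x$ from $f(x)$ preserves the hypotheses and subtracts $p$ from every slope. We may therefore assume that $p=(0,0)$.

Let $L_k=\{x\in T_\Phi\mid x(1)+x(2)=k\}$. For $0\le k<\Phi$, the *$k$th strip* consists of the unit triangles contained in $L_k\cup L_{k+1}$. Every unit triangle of $T_\Phi$ belongs to exactly one strip.

We follow the greedy path, a familiar device for functions of this kind (cf. [4]). Start at $z_0=(0,0)$. For $0\le k<\Phi$, put
$$d_k=\max\{\partial_1f(z_k),\partial_2f(z_k)\},$$
and let $z_{k+1}=z_k+\chi_j$ for an index $j$ attaining this maximum. By (2.2), neither marginal value increases along the path, so
$$d_0\ge d_1\ge\dots\ge d_{\Phi-1}.\tag{5.1}$$

**Claim** *Suppose that $k<\Phi$ and that $z_k$ maximizes $f$ on $L_k$. Then the $k$th strip contributes $\max\{0,d_k\}$ to the sum in (3.1), and $z_{k+1}$ maximizes $f$ on $L_{k+1}$.*

*Proof of Claim* For $0\le i\le k$, write
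$$x_i=(i,k-i),\qquad u_i=\partial_1f(x_i),\qquad v_i=\partial_2f(x_i).$$
The lower-left triangles of the strip have slopes $(u_i,v_i)$ for $0\le i\le k$. The upper-right ones have slopes $(u_{i-1},v_i)$ for $1\le i\le k$. Hence the strip contributes
$$\sum_{i=0}^k m(u_i,v_i)-\sum_{i=1}^k m(u_{i-1},v_i).\tag{5.2}$$

The second inequality in (2.2), at $x=(i-1,k-i)$, gives $u_{i-1}\ge u_i$ and $v_{i-1}\le v_i$. Since $x_{i-1}+\chi_1=x_i+\chi_2$, we also have
$$f(x_i)-f(x_{i-1})=u_{i-1}-v_i,$$
and these differences are nonincreasing in $i$. Let $z_k=x_r$. As $x_r$ is a maximizer on $L_k$, the differences are nonnegative for $i\le r$ and nonpositive for $i>r$. Thus
$$v_{i-1}\le v_i\le u_{i-1}\quad(1\le i\le r),\qquad\quad u_i\le u_{i-1}\le v_i\quad(r<i\le k).\tag{5.3}$$
Consequently,
$$m(u_{i-1},v_i)=\begin{cases}m(u_{i-1},v_{i-1})&\text{if }1\le i\le r,\\ m(u_i,v_i)&\text{if }r<i\le k.\end{cases}$$
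Everything in (5.2) therefore cancels except $m(u_r,v_r)=\max\{0,d_k\}$.

The successive differences of $f$ along $L_{k+1}$ are $f(x_i+\chi_1)-f(x_i+\chi_2)=u_i-v_i$ for $0\le i\le k$. By (5.3), they are nonnegative for $i<r$ and nonpositive for $i>r$. So the maximum on $L_{k+1}$ is attained at the better of $x_r+\chi_1$ and $x_r+\chi_2$, which is $z_{k+1}$. □

Since $L_0=\{z_0\}$, induction shows that the claim applies to every $k<\Phi$. Using $f(0,0)=0$ and (5.1), we obtain
$$U_f(0,0)=\max_{0\le k\le\Phi}f(z_k)=\max_{0\le k\le\Phi}\ \sum_{l=0}^{k-1}d_l=\sum_{k=0}^{\Phi-1}\max\{0,d_k\}=\sum_{t\subseteq T_\Phi}\sigma(t)\,m(p_t).$$
This is (3.1). □

## References

1. Baldwin, E., Goldberg, P.W., Klemperer, P., Lock, E.: Solving strong-substitutes product-mix auctions. arXiv:1909.07313 (2019)
2. Baldwin, E., Klemperer, P.: Proof that the product-mix auction bidding language can represent any substitutes preferences. Working Paper 2021-W05, Nuffield College (2021)
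3. Baldwin, E., Klemperer, P., Lock, E.: Implementing Walrasian equilibrium: the languages of product-mix auctions. Working Paper 2024-W06, Nuffield College (2024)
4. Dress, A.W.M., Terhalle, W.: Well-layered maps: a class of greedily optimizable set functions. Appl. Math. Lett. **8**(5), 77–80 (1995)
5. Hall, P.: On representatives of subsets. J. Lond. Math. Soc. **10**, 26–30 (1935)
6. Karzanov, A.V.: Integer concave cocirculations and honeycombs. arXiv:math/0401313 (2004)
7. Klemperer, P.: The product-mix auction: a new auction design for differentiated goods. J. Eur. Econ. Assoc. **8**, 526–536 (2010)
8. Knutson, A., Tao, T.: The honeycomb model of $GL_n(\mathbb C)$ tensor products I: proof of the saturation conjecture. J. Am. Math. Soc. **12**, 1055–1090 (1999)
9. Lin, B., Tran, N.M.: Linear and rational factorization of tropical polynomials. arXiv:1707.03332 (2017)
10. Murota, K.: Discrete Convex Analysis. SIAM, Philadelphia (2003)
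11. Otsuka, T., Shioura, A.: Characterization and algorithm for bivariate multi-unit assignment valuations. Jpn. J. Ind. Appl. Math. (published online 2023)
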